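# PURIFICATION AS RENORMALIZATION: A FOURIER-DIAGONAL PRECONDITIONER CAN BE EXPONENTIALLY FASTER THAN THE FAST POISSON SOLVER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Purification builds a preconditioner from a prediction-trained Fourier neural operator (FNO) by keeping the magnitudes of the Fourier diagonal of its Jacobian. Existing guarantees cover systems that the FFT already solves exactly. They leave open whether purification can improve asymptotically on the fast Poisson solver (FPS). We show that the improvement can be exponential.

We study linear periodic convection–diffusion with an incompressible flow, on Fourier grids that resolve the flow. Purifying the exact solution operator gives condition number $O(\Theta^7(1+\log \mathrm{Pe}))$, where $\mathrm{Pe}$ is the Péclet number and $\Theta$ is its analogue formed with the eddy diffusivity. An activation-free FNO that retains all modes and minimizes the prediction loss on enough stationary Gaussian sources attains the same bound.

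We bound $\Theta$ for two families of planar self-similar flows with amplitude $P$ and small Hurst exponent $\gamma$. One is an explicit vortex cascade. The other consists of typical fractional Brownian stream functions, for which we use a theorem of Armstrong, Bou-Rabee and Kuusi. For these flows in a three-dimensional box, purified GMRES halves every residual in $\operatorname{polylog}P$ iterations, while FPS needs $\Omega(P^{1-2\gamma})$ iterations for some source. We also compare purification with a class of isotropic eddy-viscosity preconditioners, for every flow with a continuous stream matrix.

## 1 INTRODUCTION

Transport by an incompressible flow governs heat transfer, mixing and pollutant dispersion. The resulting linear systems become difficult when convection dominates diffusion. Neural operators such as the FNO (Li et al., 2021) give inexpensive approximate solutions, but high accuracy still requires an iterative solver and a good preconditioner.

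Anonymous (2026) proposed obtaining that preconditioner by *purification*: express the source Jacobian of a trained FNO in the Fourier basis, discard the off-diagonal entries, and take absolute values. Their theorems assume that the system matrix is itself Fourier-diagonal. In their variable-coefficient experiments, purification needs fewer iterations than FPS only on convection-dominated problems, and by less than a factor of two. Both preconditioners cost two FFTs per application. This leads to our question: *Does the Fourier diagonal of a solution operator contain enough information to improve asymptotically on FPS?*

Consider the equation

$$A_\mu u:=\mu u-\Delta u+v\cdot\nabla u=s\quad\text{on }\mathbb T^d=\mathbb R^d/\mathbb Z^d,\qquad \mu\ge0,\tag{1}$$

where $v$ is divergence-free with zero mean. The Fourier diagonal of $A_\mu$ does not depend on $v$, and inverting it gives FPS. The diagonal of $A_\mu^{-1}$ behaves differently. If $A_\mu u=e_\xi:=e^{2\pi i\xi\cdot x}$, then

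$$\operatorname{Re}\langle A_\mu^{-1}e_\xi,e_\xi\rangle=\mu\|u\|^2+\|\nabla u\|^2.\tag{2}$$

Each diagonal entry thus records the dissipation, at all scales, caused by forcing one mode. In this sense purification measures a scale-dependent eddy diffusivity. We show that this information can control the whole operator, up to logarithms, for an individual flow and every source.

### 1.1 Contributions

- For every continuous stream matrix and every resolving grid, we bound the purified condition number and GMRES iteration count in terms of an eddy Péclet number (Theorem 2.1). Least-squares training of an activation-free FNO attains the bound (Corollary 2.2).
- We show that if an isotropic eddy-viscosity model of moderate growth preconditions Equation 1 uniformly in $\mu$, then so does purification, with a polynomial and logarithmic loss (Theorem 2.3).
- We prove an exponential gap between the worst-case iteration counts of purification and FPS, for two families of planar flows with small Hurst exponent in a three-dimensional box (Theorem 3.3).

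### 1.2 Related Work

**Fourier and learned preconditioners.** Preconditioning by the symmetric part goes back to Concus & Golub (1976) and Widlund (1978). It gives a mesh-independent iteration bound that is linear in $\mathrm{Pe}$. Projection onto the Fourier diagonal is the circulant approximation of Chan (1988), which purification applies to the inverse. Averaged response functions are classical in turbulence theory (Kraichnan, 1959), and Batrouni et al. (1986) used Fourier acceleration heuristically in disordered media. Other neural approaches train specifically for use inside a solver (Rudikov et al., 2024) or replace a coarse solve (Melchers et al., 2026). We know of no earlier proof that a Fourier-diagonal preconditioner, learned or designed, improves superpolynomially on FPS for a mean-zero flow.

**Renormalization of convection–diffusion.** Our eddy diffusivity is the smallest eigenvalue of the lower coarse-grained matrix of Armstrong & Kuusi (2025). Lemma A.2 is a version of the coarse-grained Poincaré inequalities developed there and by Armstrong et al. (2026). Iterated homogenization of multiscale flows was studied by Owhadi (2004) and Armstrong & Vicol (2025), and our cascade follows their idea. Armstrong et al. (2026) proved superdiffusion for self-similar random flows with small Hurst exponent. We use their Theorem B for the Gaussian family only. These works concern transport and regularity. Our contribution is the analysis of the preconditioner and the solver.

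## 2 METHOD

Sources and solutions have mean zero, and $d\ge2$. Positive constants $c,C$ depend only on $d$ unless a subscript indicates otherwise.

### 2.1 The Eddy Péclet Number

Let $k$ be a continuous, real, skew-symmetric matrix field on $\mathbb T^d$, and set $v_j=-\sum_i\partial_ik_{ij}$. Every smooth divergence-free velocity with zero mean has such a *stream matrix*. We interpret Equation 1 weakly, with $A_\mu=\mu-\nabla\cdot(I+k)\nabla$.

The strength of the flow at length $r$ is

$$K(r)=1+\sup_{x\ne y}|k(x)-k(y)|\min\Big\{1,\sqrt{r/|x-y|_\infty}\Big\}.$$

This function is nondecreasing, with $K(0+)=1$ and $K(tr)\le\sqrt t\,K(r)$ for $t\ge1$. Put

$$\mathrm{Pe}=K(1)=1+\operatorname{osc}k,\qquad L=2+\log_2\mathrm{Pe}.$$

Call $u\in H^1(Q)$ *harmonic* in an open cube $Q$ if $A_0u=0$ there. The *eddy diffusivity* $\sigma(Q)$ is the largest number such that

$$\sigma(Q)\,\Big|\frac1{|Q|}\int_Q\nabla u\Big|^2\le\frac1{|Q|}\int_Q|\nabla u|^2\qquad\text{for all harmonic }u.$$

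It is the least dissipation needed to sustain a unit mean gradient. Cauchy–Schwarz gives $\sigma(Q)\ge1$ and, for any partition into equal subcubes $Q'$,

$$1/\sigma(Q)\le\operatorname{average}_{Q'}\,1/\sigma(Q').\tag{3}$$

Taking the supremum over dyadic cubes in $(0,1)^d$, define the *eddy Péclet number*

$$\Theta=\max\Big\{1,\ \sup_Q\frac{K(\operatorname{side}Q)}{\sigma(Q)}\Big\}.$$

Always $\Theta\le\mathrm{Pe}$. It is small when the eddies at each scale produce a diffusivity comparable to their strength.

### 2.2 From Eddy Diffusivity to Preconditioning

Let $\Pi$ project onto the $n$ Fourier modes with $0<|\xi|\le1/h$, where $h\le1$. The Galerkin matrix is $A_h=\Pi A_\mu\Pi$. The exact source-to-solution map has Jacobian $A_h^{-1}$, whose purification is

$$M=\operatorname{diag}(|d_\xi|),\qquad d_\xi=\langle A_h^{-1}e_\xi,e_\xi\rangle.$$

For a positive multiplier $M$, preconditioned GMRES means GMRES on $M^{1/2}A_hM^{1/2}$. It minimizes $\|M^{1/2}(s-A_hu)\|$. Define

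$$\omega(\xi)=\mu+|\xi|^2K(1/|\xi|),\qquad W=\operatorname{diag}(\omega(\xi)).$$

**Theorem 2.1.** *Let $k$ be any continuous stream matrix and let $\mu\ge0$. Suppose that the grid resolves the flow, in the sense that*

$$K(h)-1\le c\,\Theta^{-7}L^{-2}.\tag{4}$$

*Then*

$$\|W^{-1/2}A_hW^{-1/2}\|\le C,\qquad\|W^{1/2}A_h^{-1}W^{1/2}\|\le C\Theta^2L,\qquad c\,\Theta^{-3}\le\omega(\xi)|d_\xi|\le C\Theta^2.\tag{5}$$

*Consequently,*

$$\kappa_2(M^{1/2}A_hM^{1/2})\le C\Theta^7L,$$

*and every $C\Theta^7L$ GMRES iterations at least halve the residual, for every source. These two conclusions persist if each multiplier of $M$ changes by a factor of at most two.*

*Proof.* See Appendix A.1.

GMRES may be restarted after each block of $C\Theta^7L$ iterations. With left preconditioning, similarity shows that relative residual $\varepsilon\le1/2$ takes $O(\Theta^7L\log(\kappa_2(M)/\varepsilon))$ iterations.

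### 2.3 Learning the Preconditioner from Predictions

An FNO acting on the source alone, without activations, biases or padding, is a Fourier multiplier (Anonymous, 2026, Lemma 2.1). If it retains all $n$ modes, it can realize every multiplier that preserves real functions. Such a model generally cannot represent $A_h^{-1}$. It can still learn the preconditioner.

**Corollary 2.2.** *Assume Equation 4. Draw $N$ independent real, centered, stationary Gaussian sources with Fourier variances $c_\xi>0$, and put*

$$\chi=\frac{\max_\xi c_\xi/\omega(\xi)}{\min_\xi c_\xi/\omega(\xi)}.$$

*Let the FNO just described minimize $\sum_{m=1}^N\|\mathcal G_\theta(s^{(m)})-A_h^{-1}s^{(m)}\|^2$. If $0<\delta<1$ and $N\ge C\chi\Theta^{10}L^2\log(2n/\delta)$, then with probability at least $1-\delta$ its purified Jacobian satisfies the condition-number and iteration bounds of Theorem 2.1.*

*Proof.* See Appendix A.2.

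For example, the spectrum $c_\xi=\mu+|\xi|^2$ uses no information about the flow and has $\chi\le\mathrm{Pe}$.

### 2.4 Near-Optimality of Purification

One could instead choose an eddy viscosity by hand. An *eddy-viscosity model with $q\ge1$ octaves* is a nondecreasing function $\widetilde K:(0,\infty)\to[1,\infty)$ such that $\widetilde K(2^{-q})\le2$ and $\widetilde K(tr)\le\sqrt t\,\widetilde K(r)$ for $t\ge1$. Its multiplier is

$$\widetilde W_\mu=\operatorname{diag}\big(\mu+|\xi|^2\widetilde K(1/|\xi|)\big).$$

The next result concerns the undiscretized operator and makes no assumption on $\Theta$.

**Theorem 2.3.** *Let $k$ be any continuous stream matrix. Suppose that, for some model with $q$ octaves, $\widetilde W_\mu^{-1/2}A_\mu\widetilde W_\mu^{-1/2}$ and its inverse have norm at most $\Lambda$ for all $\mu\ge0$. Then, for all $\mu\ge0$, the purification $M$ of $A_\mu^{-1}$ satisfies*

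$$\kappa_2(M^{1/2}A_\mu M^{1/2})\le C\Lambda^{54}q^3.$$

*Proof.* See Appendix A.3.

## 3 MODEL FLOWS

We now bound $\Theta$ for two planar families and compare purification with FPS. In the plane $k=\psi\mathsf J$, where $\psi$ is the stream function and $\mathsf J$ is rotation by $\pi/2$.

### 3.1 Cascade2D: An Explicit Hierarchy of Vortices

Let $\lambda$ be a power of two and let $\gamma=1/\log_2\lambda$. Define

$$\psi(x)=P\sum_{j\ge0}2^{-j}\sin(2\pi\lambda^jx_1)\sin(2\pi\lambda^jx_2).$$

**Theorem 3.1.** *If $\lambda$ exceeds an absolute constant, then $K(r)\le1+CPr^\gamma$ and $\Theta\le C$ for all $P\ge2$.*

*Proof.* See Appendix A.4.

### 3.2 Gauss2D: Typical Random Flows

Let $B$ be the planar fractional Brownian field, the centered Gaussian field with $B(0)=0$ and $\mathbb E|B(x)-B(y)|^2=|x-y|^{2\gamma}$. We make it periodic by reflection:

$$\psi(x)=P\,B(|x_1|,|x_2|),\qquad x\in[-\tfrac12,\tfrac12]^2.$$

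**Theorem 3.2.** *There is an absolute $\gamma_0>0$ such that, for each fixed $0<\gamma\le\gamma_0$, with probability tending to one as $P\to\infty$,*

$$K(r)\le1+C_\gamma(\log P)^{3/4}\max\{Pr^\gamma,\sqrt{Pr^\gamma}\}\quad(r\le1),\qquad\Theta\le C_\gamma\log P.$$

*Proof.* See Appendix A.5.

### 3.3 Comparison with the Fast Poisson Solver

Place either flow in $\mathbb T^3$, with no vertical velocity and no dependence on $x_3$, and consider $-\Delta u+v\cdot\nabla u=s$. Retain the modes $(\xi,j)$ with $0<|\xi|\le1/h$ and $|j|\le1/h$. The modes with $\xi=0$ decouple and are solved exactly.

The matrix is a direct sum of planar matrices with $\mu=(2\pi j)^2$. Since Equation 5 is uniform in $\mu$, Theorem 2.1 and Corollary 2.2 apply to it. FPS is the multiplier $(-\Delta)^{-1}$.

**Theorem 3.3.** *Fix a family from Theorem 3.1 or 3.2. For large $P$, and with probability tending to one for Gauss2D, the following bounds hold on every grid satisfying Equation 4. This includes every $h\le P^{-2/\gamma}$.*

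| | Purify, Cascade2D | Purify, Gauss2D | FPS, either flow |
|---|---|---|---|
| GMRES iterations to halve the residual in $\mathbb T^3$, worst real source | $\le C\log P$ | $\le C_\gamma(\log P)^8$ | $\ge cP^{1-2\gamma}$ |
| Condition number in $\mathbb T^2$, $\mu=0$ | $\le C\log P$ | $\le C_\gamma(\log P)^8$ | $\ge cP^{1-2\gamma}$ |

*Proof.* See Appendix A.6.

The lower bound holds for unrestarted GMRES. The gap does not come from the different residual norms. By Equation 5, those norms differ by at most a power of $P$, so $O(\log P)$ further halvings convert one guarantee into the other.

## 4 CONCLUSION AND DISCUSSION

Purification discards every coupling between Fourier modes, but the diagonal of the inverse already contains their accumulated dissipative effect. On the flows above, this reduces a polynomial iteration count to a polylogarithmic one at the same cost per iteration. Equation 5 also shows that the explicit multiplier $W^{-1}$ is a good preconditioner. Prediction training finds a comparable multiplier without being given an eddy-viscosity model.

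The separation is asymptotic. Our exponents are not optimized, and small $\gamma$ requires very fine grids. It is also a separation from FPS only: multilevel methods solve related directed Laplacian systems in nearly linear time (Cohen et al., 2018). We do not analyze the training of nonlinear FNOs, or the nonlinear benchmarks of Anonymous (2026). For a nonlinear FNO trained on Equation 1, our bounds apply whenever its diagonal magnitudes are accurate within a factor of two, whatever its off-diagonal errors.

## A PROOFS

Unmarked norms and inner products of functions are those of volume-normalized $L^2$. We write $S=v\cdot\nabla$, which is skew, and $\|u\|_\pm=\|W^{\pm1/2}u\|$. A *level-$l$ cube* is a dyadic cube of side $2^{-l}$, and $E_l$ averages over these cubes. The sequence $K_l=K(2^{-l})$ satisfies

$$K_l\downarrow1,\qquad K_{l+1}\ge K_l/\sqrt2.\tag{6}$$

### A.1 Proof of Theorem 2.1

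Define

$$X_m(F)=\sup_{l\ge m}K_l^{1/2}\|E_lF\|,\qquad|g|_m=\|g\|+\sup_{l\ge m}\frac{K_m}{K_l}\|g-E_lg\|.$$

**Lemma A.1.** *For any sequence satisfying Equation 6, on any finite union of level-0 cubes:*

1. $|\langle F,g\rangle|\le CK_m^{-1/2}X_m(F)\,|g|_m$.
2. $|g|_m\le C(\|g\|+2^{-m}\|\nabla g\|)$, *with the gradient taken inside each level-$m$ cube.*
3. *If $|\phi|\le1$ and $\phi$ oscillates by at most $K_l/K_m$ on level-$l$ cubes for all $l\ge m$, then $|\phi g|_m\le2|g|_m$.*

*Proof.* Let $m_0=m$, and let $m_{i+1}$ be the first level $l$ with $K_l\le K_{m_i}/2$. If there is none, then $K_{m_i}\le2$, and we stop with $m_{i+1}=\infty$, $E_\infty=I$, $K_\infty=1$. In either case $K_{m_{i+1}}\ge K_{m_i}/3$. We have

$$\langle F,g\rangle=\langle E_mF,g\rangle+\sum_i\langle E_{m_{i+1}}F,\ g-E_{m_i}g\rangle.$$

The $i$-th summand is at most $CK_{m_i}^{1/2}K_m^{-1}X_m(F)|g|_m$ in modulus. Summing this geometric series proves part 1. Part 2 follows from Poincaré's inequality and $K_m/K_l\le2^{(l-m)/2}$. Part 3 follows from $\|\phi g-E_l(\phi g)\|\le\|\phi g-E_l\phi\,E_lg\|$. □

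**Lemma A.2.** *If $u\in H^1(\mathbb T^d)$ solves $A_0u=f-\nabla\cdot g$, then for all $l,m\ge0$,*

$$X_l(\nabla u)\le\Theta^{1/2}\|\nabla u\|+C\Theta\,b,\qquad b=2^{-l}K_l^{-1/2}\|f\|+K_m^{-1/2}|g|_m.$$

*Proof.* Solving a Dirichlet Poisson problem by sine series in each level-$l$ cube gives $f=-\nabla\cdot g'$ there. By Lemma A.1(2), $|g'|_l\le C2^{-l}\|f\|$.

For $i\ge l$, let $w_i$ solve the equation of $u$ in each level-$i$ cube with zero boundary values. Then

$$\|\nabla w_i\|^2=\operatorname{Re}\langle g+g',\nabla w_i\rangle,$$

so $D=\sup_i\|\nabla w_i\|$ is finite. For $j\le i$ we have $E_j\nabla w_i=0$. For $j>i$, the function $w_i-w_j$ is harmonic in each level-$j$ cube, so

$$K_j^{1/2}\|E_j\nabla w_i\|=K_j^{1/2}\|E_j\nabla(w_i-w_j)\|\le2\Theta^{1/2}D.$$

Lemma A.1(1) now gives $D^2\le C\Theta^{1/2}Db$. Finally, for $j\ge l$ the function $u-w_j$ is harmonic in each level-$j$ cube. Hence $K_j^{1/2}\|E_j\nabla u\|\le\Theta^{1/2}(\|\nabla u\|+D)$. □

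*Proof of Theorem 2.1.* We first prove Equation 5 for $A_\mu$ itself.

**The operator.** Let $k^r$ be a mollification of $k$ at scale $r$, with velocity $v^r$. Then

$$|k-k^r|+r|\nabla k^r|+r^2|\nabla^2k^r|\le C(K(r)-1).$$

Integration by parts gives

$$\langle Sf,g\rangle=\langle\nabla f,\ (k-k^r)^\top\nabla g+v^rg\rangle,\tag{7}$$

and therefore

$$|\langle Sf,g\rangle|\le C(K(r)-1)\|\nabla f\|\big(\|\nabla g\|+r^{-1}\|g\|\big).\tag{8}$$

The roles of $f$ and $g$ can be exchanged.

Let $\mathcal B_a=\{\xi\ne0:2^a\le K(1/|\xi|)<2^{a+1}\}$. Suppose that $f$ and $g$ have spectra in $\mathcal B_a$ and $\mathcal B_b$, with $b\le a$. Taking $1/r=\min_{\xi\in\mathcal B_b}|\xi|$ gives

$$|\langle Sf,g\rangle|\le C2^b\|\nabla f\|\|\nabla g\|\le C2^{-|a-b|/2}\|f\|_+\|g\|_+.$$

Summing over $a$ and $b$ proves $\|A_\mu u\|_-\le C\|u\|_+$.

**The inverse.** Let $l_\mu$ be the least $l\ge0$ with $4^lK_l\ge\mu$. We have $\omega(\xi)\asymp\mu$ for $0<|\xi|<2^{l_\mu}$, and $\omega(\xi)\asymp|\xi|^2K(1/|\xi|)$ otherwise. Partition the frequencies into the low band $\{0<|\xi|<2^{l_\mu}\}$ and the bands $\mathcal B_a\cap\{|\xi|\ge2^{l_\mu}\}$. There are at most $L$ bands.

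Let $s$ be a trigonometric polynomial in one band. In the low band, $\|s\|\le C\sqrt\mu\,\|s\|_-$. In any other band, write $s=-\nabla\cdot g$ with $g=\nabla(-\Delta)^{-1}s$. Let $m\ge l_\mu$ be least such that all frequencies of $s$ are at most $2^m$. Then $K_m\asymp2^a$, and Lemma A.1(2) gives $K_m^{-1/2}|g|_m\le C\|s\|_-$. In both cases, for every $u\in H^1$,

$$|\langle s,u\rangle|\le C\|s\|_-[u],\qquad[u]:=\sqrt\mu\,\|u\|+X_{l_\mu}(\nabla u).\tag{9}$$

Take $u=A_\mu^{-1}s$ and put $\mathcal D^2=\mu\|u\|^2+\|\nabla u\|^2$. The energy identity and Lemma A.2, applied to $A_0u=s-\mu u$ with $l=l_\mu$, give

$$\mathcal D^2\le C\|s\|_-[u],\qquad[u]\le C\Theta(\mathcal D+\|s\|_-).$$

Thus $[u]\le C\Theta^2\|s\|_-$. By Equation 9, each band-to-band block of $W^{1/2}A_\mu^{-1}W^{1/2}$ has norm at most $C\Theta^2$. This bounds its diagonal entries by $C\Theta^2$ and its norm by $C\Theta^2L$.

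**The lower bound on the diagonal.** Take $u=A_\mu^{-1}e_\xi$. By Equation 2, it suffices to bound $\mathcal D^2$ from below. Put $t=\max\{|\xi|,2^{l_\mu}\}$, so that $\omega:=\omega(\xi)\asymp t^2K(1/t)$. Choose $2^m=Rt$ with $R\ge1$. Then $K_m\ge R^{-1/2}K(1/t)$.

Equation 7 with $r=1/|\xi|$ gives $\langle Su,e_\xi\rangle=\langle\nabla u,g\rangle$, where $|g|\le C|\xi|K(r)$. For $l\ge m$, the oscillation of $g$ on a level-$l$ cube is at most

$$C|\xi|K_l+C2^{-l}|\xi|^2K(r)\le C|\xi|K_l.$$

Hence $|g|_m\le C|\xi|K(r)\le CtK(1/t)$. Lemma A.1(1) yields

$$1=\langle A_\mu u,e_\xi\rangle\le C\omega^{1/2}\mathcal D+CR^{1/4}\omega^{1/2}X_m(\nabla u).$$

Lemma A.2, with $l=m$ and $f=e_\xi-\mu u$, gives

$$X_m(\nabla u)\le C\Theta\big(\mathcal D+R^{-3/4}\omega^{-1/2}\big).$$

Together these imply $1\le C\Theta R^{1/4}\omega^{1/2}\mathcal D+C\Theta R^{-1/2}$. Choose $R\asymp\Theta^2$ so that the last term is at most $1/2$. Then $\mathcal D^2\ge c\,\Theta^{-3}/\omega$.

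**Discretization.** The operator $\mu-\Delta+\Pi S\Pi$ is block diagonal, with $A_h$ as one block. By Equation 8 with $r=h$,

$$|\langle(S-\Pi S\Pi)f,g\rangle|\le C(K(h)-1)\|\nabla f\|\|\nabla g\|.\tag{10}$$

Under Equation 4, a Neumann series shows that the weighted inverse changes by at most $C(K(h)-1)\Theta^4L^2$. This is less than half the diagonal lower bound. Equation 5 follows. For $T=M^{1/2}A_hM^{1/2}$, it gives $\|T\|\le C\Theta^2$ and $\|T^{-1}\|\le C\Theta^5L$.

**GMRES.** We use a direct semigroup argument; for related spectral-set bounds, see Crouzeix & Greenbaum (2019). Rescale so that $\|T\|=1$, and put $\tau=8\|T^{-1}\|$. Since $T+T^*\succeq0$, we have $\|e^{-\tau T}\|\le1$. The function

$$\phi(z)=\frac{1-e^{-\tau z}}{\tau z}=\sum_{j\ge0}\frac{(-\tau z)^j}{(j+1)!}$$

therefore satisfies $\phi(0)=1$ and $\|\phi(T)\|\le1/4$. Truncating at degree $m=\lceil2e\tau\rceil$ changes $\phi(T)$ by at most $\sum_{j>m}(e\tau/j)^j\le1/4$. This gives a residual polynomial of degree $O(\kappa_2(T))$ and norm at most $1/2$. Changing the multipliers by factors of two affects only the constants. □

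### A.2 Proof of Corollary 2.2

*Proof.* By Parseval's identity, the minimizing multiplier $\theta_\xi$ satisfies

$$\theta_\xi-d_\xi=\frac{\sum_m\zeta_\xi^{(m)}\overline{\hat s_\xi^{(m)}}}{\sum_m|\hat s_\xi^{(m)}|^2},\qquad\zeta_\xi=\sum_{\eta\ne\xi}(A_h^{-1})_{\xi\eta}\hat s_\eta.$$

Distinct Fourier coefficients are uncorrelated, so $\mathbb E\,\zeta_\xi\overline{\hat s_\xi}=0$. Bounding a row of the weighted inverse by Equation 5 gives

$$\mathbb E|\zeta_\xi|^2/c_\xi\le C\chi\Theta^4L^2/\omega(\xi)^2.$$

Products of Gaussian variables are subexponential. Apply Bernstein's inequality to the numerator and the denominator, and take a union bound. With probability at least $1-\delta$, for all $\xi$,

$$\omega(\xi)|\theta_\xi-d_\xi|\le C\Theta^2L\sqrt{\chi\log(2n/\delta)/N}.$$

By Equation 5 and the choice of $N$, this is at most $\omega(\xi)|d_\xi|/2$. Theorem 2.1 applies. □

### A.3 Proof of Theorem 2.3

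*Proof.* Put $w(t)=t^2\widetilde K(1/t)$ and $\|f\|_w^2=\sum_{\xi\ne0}w(|\xi|)|\hat f_\xi|^2$. For $R\ge1$ we have $R^{3/2}\le w(Rt)/w(t)\le R^2$. The hypothesis bounds the weighted diagonal of $A_\mu^{-1}$ above by $\Lambda$. For the lower bound we apply the resolvent to indicator functions, in the spirit of Ledoux (1994).

**Indicators.** Write $\delta_yg=g(\cdot+y)-g$, and define

$$\Omega_g(t)^2=\sum_\xi\min\{1,|\xi|^2/t^2\}|\hat g_\xi|^2.$$

This is comparable to both the average and the supremum of $\|\delta_yg\|^2$ over $|y|\le1/t$. If $g$ is an indicator, then $\|\delta_yg\|^2=\|\delta_yg\|_{L^1}$ is subadditive in $y$. Consequently,

$$\Omega_g(t/R)^2\le CR\,\Omega_g(t)^2.\tag{11}$$

Fix $t_0>0$ and $\nu=w(t_0)$, and split $g=g_<+g_>$ at frequency $t_0$. By Equation 11,

$$\|g_<\|_w^2+\nu\|g_>\|^2\le C\sum_{i\ge0}w(2^{-i}t_0)\,\Omega_g(2^{-i}t_0)^2\le C\nu\,\Omega_g(t_0)^2.$$

Let $\mathcal R=\nu A_\nu^{-1}$, acting also on constants. Since $\mathcal Rg-g_<=A_\nu^{-1}(\nu g_>-A_0g_<)$, the hypothesis gives $\|\mathcal Rg\|_w\le C\Lambda^2\sqrt\nu\,\Omega_g(t_0)$. Also $\Omega_f(t)\le w(t)^{-1/2}\|f\|_w$ for every $f$. For $t\ge t_0$, it follows that

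$$\Omega_g(t)\le\|g-\mathcal Rg\|+C\Lambda^2(t_0/t)^{1/4}\Omega_g(t).$$

Choose $t=C\Lambda^8t_0$ to absorb the last term. Then $\nu\ge c\Lambda^{-16}w(t)$.

**General functions.** By the maximum principle, $\mathcal R$ preserves positivity, and $\mathcal R1=\mathcal R^*1=1$. It thus defines a probability measure $\pi(dx,dx')=dx\,\mathcal R(x,dx')$ with uniform marginals. For indicators and $|y|\le1/t$, we have shown

$$\|\delta_yg\|_{L^1}\le C\|g-\mathcal Rg\|^2\le C\int|g(x)-g(x')|\,d\pi.$$

Integrate this over the level sets of the real and imaginary parts of a function $u$. Cauchy–Schwarz gives $\|\delta_yu\|_{L^1}\le C\mathcal E^{1/2}$, where $\mathcal E=\int|u(x)-u(x')|^2d\pi$.

We have $u-\mathcal Ru=\nu^{-1}\mathcal RA_0u$, and $\|u-\mathcal R^*u\|^2\le\mathcal E$ by Jensen's inequality. Hence

$$\mathcal E=2\operatorname{Re}\langle u-\mathcal Ru,u\rangle\le2\nu^{-1}\big(\|\nabla u\|^2+\|A_0u\|\,\mathcal E^{1/2}\big).$$

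Now take $u=A_\mu^{-1}e_\xi$, with $\mathcal D$ as in Appendix A.1. Then $\|A_0u\|\le1+\sqrt\mu\,\mathcal D$. Whenever $w(t)\ge\mu$, we obtain

$$V(t):=t\sup_{|y|\le1/t}\|\delta_yu\|_{L^1}\le C\Lambda^{16}\big(\widetilde K(1/t)^{-1/2}\mathcal D+t/w(t)\big).\tag{12}$$

**The velocity.** As the skew part of $A_0$, the operator $S$ satisfies $|\langle Sf,g\rangle|\le\Lambda\|f\|_w\|g\|_w$. For $b\ge1$, let $g$ be a translate of a smooth, even, nonnegative bump $\phi$ of mass one and radius $c/b$. Let $f$ be a centered coordinate function on its support, cut off at twice that radius. Using $\|f\|_w^2\le w(b)(\|f\|^2+b^{-2}\|\nabla f\|^2)$ for both functions gives

$$\|\phi*v\|_\infty\le C\Lambda b\widetilde K(1/b).$$

By Bernstein's inequality, convolution with $\phi$ is within $1/2$ of the identity in $L^1$ on trigonometric polynomials of degree at most $3b$. Every vector field $H$ of that degree therefore satisfies

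$$\Big|\int v\cdot H\Big|\le C\Lambda b\widetilde K(1/b)\|H\|_{L^1}.\tag{13}$$

**The diagonal.** Make a smooth Littlewood–Paley decomposition of $u$ at the frequencies $b=|\xi|,2|\xi|,\dots$, stopping at the first $b\ge2^q$. The first piece contains all low frequencies, and each piece $u_b$ has degree at most $2b$. There are $O(q)$ pieces.

The remainder has frequencies at least $2^q$, so its $w$-norm is at most $C\mathcal D$. Its contribution to $|\langle Su,e_\xi\rangle|$ is at most $C\Lambda\widetilde\omega^{1/2}\mathcal D$, where $\widetilde\omega=\mu+w(|\xi|)$.

For $t\ge b$, use $\|\delta_yu\|_{L^1}\le(|y|+1/t)V(t)$ against the mean-zero convolution kernels. This gives $\|\nabla u_b\|_{L^1}\le CV(t)$ for the first piece and $b\|u_b\|_{L^1}\le CV(t)$ for the others. Apply Equation 13 with $H=\bar e_\xi\nabla u_b$ and $H=-u_b\nabla\bar e_\xi$, respectively. In both cases,

$$|\langle Su_b,e_\xi\rangle|\le C\Lambda|\xi|\widetilde K(1/b)V(t).$$

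Define $t_1\ge|\xi|$ by $w(t_1)=\widetilde\omega$, and use Equation 12 at $t=\max\{b,Rt_1\}$. Summing over the pieces gives

$$1=\langle A_\mu u,e_\xi\rangle\le C\Lambda^{17}q\,\big(R^{1/4}\widetilde\omega^{1/2}\mathcal D+R^{-1/2}\big).$$

Taking $R$ to be a large multiple of $(\Lambda^{17}q)^2$ yields $\widetilde\omega\mathcal D^2\ge c(\Lambda^{17}q)^{-3}$. By Equation 2, the multipliers of $M\widetilde W_\mu$ lie between this number and $\Lambda$. The condition number is therefore at most $\Lambda^2\cdot\Lambda\cdot C\Lambda^{51}q^3$. □

### A.4 Proof of Theorem 3.1

*Proof.* Put $\psi_0=\sin2\pi x_1\sin2\pi x_2$, $a_j=P2^{-j}$ and $\psi^{(j)}=\sum_{i\ge j}a_i\psi_0(\lambda^ix)$. For $\lambda\ge16$, splitting the sum where $\lambda^ir$ passes one shows that every $\psi^{(j)}$ has modulus of continuity at most $CPr^\gamma$. This proves the bound on $K$. Constants below do not depend on $\lambda$.

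**Effective diffusivities.** For a periodic stream matrix $k$ and a unit vector $e$, let $\chi^\pm$ be the periodic mean-zero solutions of

$$\nabla\cdot(I\pm k)F^\pm=0,\qquad F^\pm=e+\nabla\chi^\pm.$$

For our stream functions, the reflection $x_1\mapsto-x_1$ preserves $I+k$, and swapping the coordinates transposes it. Transposition also transposes the effective matrix. Both effective matrices are therefore the same scalar $\bar a$. Thus

$$(I\pm k)F^\pm=\bar ae+\mathsf J\nabla\tau^\pm,\qquad1\le\bar a=\|F^\pm\|^2\le1+\|k\|_\infty^2,\tag{14}$$

with periodic mean-zero $\tau^\pm$.

Let $\bar a_j$ and $\Phi(p)$ be the effective diffusivities of $\psi^{(j)}$ and $p\psi_0$. It is classical that $\Phi(p)\to\infty$ as $p\to\infty$; in fact $\Phi(p)\asymp\sqrt p$ (Fannjiang & Papanicolaou, 1994; Heinze, 2003). Choose $p_*\ge1$ with $\Phi\ge3$ on $[p_*,\infty)$. Set $p_+=3p_*$ and $p_-=1/(2+2p_+^2)$.

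For $\theta\in[0.9,1.1]$, the map

$$p\mapsto2\theta p/\Phi(p)\tag{15}$$

preserves $[p_-,p_+]$. For the upper endpoint, separate the cases $p\le p_*$ and $p\ge p_*$. For the lower endpoint, separate $p\le1/2$ and $p\ge1/2$, and use $\Phi(p)\le1+p^2$.

**The induction.** Let $j_*$ be the first index with $a_{j_*}\le1$. We prove two statements for $j=j_*,\dots,0$:

- (a$_j$) The ratio $p_j=2a_j/\bar a_j$ lies in $[p_-,p_+]$.
- (b$_j$) For every flow $\psi^{(i)}$ with $i\le j$, every dyadic square of side $\lambda^{-j}$ has $\sigma\ge a_j/(4p_+)$.

Equation 14 gives $p_{j_*}\in[1/5,2]$. Since $\sigma\ge1$, statement (b$_j$) holds for all $j\ge j_*$.

Assume the statements down to some $j\ge1$. Rescale space so that $k=\psi^{(j)}\mathsf J$ has period one. We use Lemma A.1 with $K_l=1+a_j2^{-\gamma l}$, so that $K_0\asymp\bar a:=\bar a_j$. By Equation 3 and the statements (b), every function harmonic for some $\psi^{(i)}$ with $i\le j$ satisfies

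$$X_0(\nabla u)\le C\|\nabla u\|.\tag{16}$$

The entries of $(I\pm k)/(C\bar a)$ satisfy the hypothesis of Lemma A.1(3) for every $m$.

**Regularity of the correctors.** Equation 16 and the coordinate swap give $X_0(F^\pm)\le C\sqrt{\bar a}$. Let $g$ be a trigonometric polynomial of degree at most $2^m$. Lemma A.1 gives

$$|\langle F^\pm,g\rangle|+\bar a^{-1}|\langle(I\pm k)F^\pm,g\rangle|\le C(K_0/K_m)^{1/2}\|g\|\le C2^{m/4}\|g\|.$$

The parts of $\chi^\pm$ and $\tau^\pm/\bar a$ below frequency $2^m$ therefore have gradients of norm at most $C2^{m/4}$. Summing dyadic shells shows that the remaining parts have norm at most $C2^{-3m/4}$. By Poincaré's inequality, each function is within $C2^{-3l/4}\le CK_l/K_0$ of its $E_l$-average. Hence

$$|\chi^\pm|_0\le C,\qquad|\tau^\pm|_0\le C\bar a.\tag{17}$$

**Oscillating test functions.** We now use Tartar's method. Let $U$ be a grid square or a torus of side $\lambda$. Let $u$ be real and harmonic in $U$ for $\psi^{(i)}$, where $i<j$, with $\|\nabla u\|=1$. On the torus we require only $\nabla u$ to be periodic. The levels coarser than $j$ form a stream matrix $k^c$ whose velocity satisfies $|v^c|+|\nabla v^c|\le C\bar a/\lambda$.

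Let $\eta$ be compactly supported in the square, or periodic on the torus, with $|\eta|\le C$ and $|\nabla\eta|+|\nabla^2\eta|\le C\lambda^{-1/2}$. Write $\approx$ for equality up to $C\lambda^{-1/2}\sqrt{\bar a}$. Testing the equation with $\eta\chi^\pm$, and using $\langle\nabla u,\mathsf J\nabla(\eta\tau^\pm)\rangle=0$, gives

$$\langle(I+k)\nabla u,\eta\nabla\chi^\pm\rangle=-\langle\nabla u,\ \chi^\pm(I-k)\nabla\eta+\chi^\pm\eta v^c\rangle\approx0,$$

$$\langle\nabla u,\eta\mathsf J\nabla\tau^\pm\rangle=-\langle\nabla u,\tau^\pm\mathsf J\nabla\eta\rangle\approx0.$$

Both error bounds follow from Lemma A.1 and Equations 16–17. With Equation 14, they become

$$\langle\nabla u,\eta(I-k)F^\pm\rangle\approx\langle(I+k)\nabla u,\eta e\rangle,\qquad\langle\nabla u,\eta(I\pm k)F^\pm\rangle\approx\bar a\langle\nabla u,\eta e\rangle.$$

Compare the two relations with the minus sign, and then add the two with the plus sign. We obtain

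$$\langle(I+k)\nabla u,\eta e\rangle\approx\bar a\langle\nabla u,\eta e\rangle\approx\langle\nabla u,\eta F^+\rangle.\tag{18}$$

**Proof of (b$_{j-1}$).** Let $U$ be a square. Take $0\le\eta\le1$, equal to one beyond distance $\sqrt\lambda$ from $\partial U$. The last term of Equation 18 is at most $\sqrt{\bar a}$ in modulus. Since $|1-\eta|_0\le C\lambda^{-1/4}$, Lemma A.1 gives

$$|\langle\nabla u,(1-\eta)e\rangle|\le C\lambda^{-1/4}\bar a^{-1/2}.$$

For large $\lambda$, it follows that $|\langle\nabla u,e\rangle|\le2\bar a^{-1/2}$ for every $e$. Hence $\sigma(U)\ge\bar a/4\ge a_{j-1}/(4p_+)$.

**Proof of (a$_{j-1}$).** Let $U$ be the torus, $i=j-1$ and $\bar a'=\bar a_{j-1}$. Let $\sqrt{\bar a'}\,\nabla u$ be the periodic harmonic gradient with mean $e$. Let $G$ be the periodic gradient with mean $e$ solving $\nabla\cdot(\bar aI-k^c)G=0$. This is a cell problem for $-p_j\psi_0$, dilated by $\lambda$. Since $p_j\le p_+$, elliptic regularity makes the components of $G$ admissible choices of $\eta$. Equation 18 gives

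$$\sqrt{\bar a'}=\langle(I+k+k^c)\nabla u,G\rangle\approx\langle\nabla u,(\bar aI-k^c)G\rangle=\bar a\,\Phi(p_j)/\sqrt{\bar a'}.$$

Thus $\bar a'=\bar a\,\Phi(p_j)(1+O(\lambda^{-1/2}))$. For large $\lambda$, the ratio $p_{j-1}$ is an image of $p_j$ under Equation 15. This closes the induction.

Taking $i=0$ in the statements (b) and using Equation 3 gives $\sigma(Q)\ge c(1+P(\operatorname{side}Q)^\gamma)$ for all dyadic squares. Hence $\Theta\le C$. □

### A.5 Proof of Theorem 3.2

*Proof.* Assume $\gamma\le1/4$. Multiplying $B$ by a constant depending on $\gamma$ only rescales $P$. Up to such a factor, $B$ has the increments of

$$\int_0^\infty\!\!\int_{\mathbb R^2}t^{\gamma-3/2}\phi\Big(\frac{x-y}t\Big)\,\mathcal W(dy\,dt),\tag{19}$$

where $\mathcal W$ is white noise and $\phi$ is a smooth radial bump supported in the disk of radius $1/2$.

**The homogenization input.** Splitting Equation 19 over $t\in[3^{j-1},3^j]$ gives independent, smooth, isotropic Gaussian shells of finite range. After multiplication by a small constant and by $\mathsf J$, they satisfy assumptions (J1)–(J4) of Armstrong et al. (2026). Their nondegeneracy constant $c_*$ can be fixed independently of $\gamma$. Normalize $B\mathsf J$ to be $(\gamma/c_*)^{1/2}$ times that field. Their Theorem B, with zero boundary data, then gives the following.

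> For all sufficiently small $\gamma$ and all $P>0$, there are a number $\bar s\in[(1+P)/2,\,2(1+P)]$ and a random variable $\mathsf E\ge0$, with $\mathbb E\,\mathsf E\le C\gamma^{1/2}|\log\gamma|^{7/2}$, such that
> $$\|(\bar s\,\mathsf G_0-\mathsf G_\Delta)\nabla\cdot g\|_\infty\le\mathsf E\,[g]_{C^{0,1/2}}\qquad\text{for all }g\in C^{0,1/2}(U;\mathbb R^2).$$

Here $U$ is the unit square. The operators $\mathsf G_\mu$ and $\mathsf G_\Delta$ are the Dirichlet inverses on $U$ of $\mu-\nabla\cdot(I+PB\mathsf J)\nabla$ and $-\Delta$. We must turn this statement about a typical square into a bound on $\sigma$ for all squares.

**Decoupling.** Let $X=\int B\,df$, where $f$ is a signed measure of mass zero on a unit square. Correlations do not depend on normalization, so we use Equation 19 in this step. Its spectral density is comparable to $|\xi|^{-2-2\gamma}$, uniformly in $\gamma$. Subtracting a constant from $g$, cutting off, and using Sobolev duality gives

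$$\Big|\int g\,df\Big|^2\le C\operatorname{Var}(X)\big(\|\nabla g\|_\infty+\|\nabla^2g\|_\infty\big)^2.$$

The part of $X$ coming from $t\ge D\ge1$ therefore has variance at most $CD^{2\gamma-2}\operatorname{Var}X$. For two squares at distance $D$, the parts with $t<D$ are independent. Such functionals thus have correlation at most $CD^{-3/2}$. Summing over a $2^m\times2^m$ array of squares gives

$$\operatorname{Var}\sum_iX_i\le\rho_m\sum_i\operatorname{Var}X_i,\qquad\rho_m=C2^{m/2}.$$

Theorem 1 of Chen et al. (2015) states that, for jointly Gaussian vectors whose linear functionals satisfy this inequality, $\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^{\rho_m})^{1/\rho_m}$ whenever $f_i\ge0$ depends on the $i$-th vector. By finite-dimensional approximation, bounded functions $Y_i$ of the increments in the respective squares satisfy

$$\mathbb Ee^{\sum_iY_i}\le\prod_i(\mathbb Ee^{\rho_mY_i})^{1/\rho_m},\qquad\operatorname{Var}\sum_iY_i\le\rho_m\sum_i\operatorname{Var}Y_i.\tag{20}$$

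The second inequality is the second-order expansion of the first. By self-similarity, both hold at every scale.

**A Poincaré inequality on good squares.** Let $u$ be real and harmonic in $U$, with $\|\nabla u\|=1$. For $\mu>0$, the kernel of $\mathsf G_\mu$ satisfies

$$\iint\mathsf G_\mu(x,y)|u(x)-u(y)|^2\,dx\,dy\le2\mu^{-2}.\tag{21}$$

To see this for smooth coefficients and boundary data, run the diffusion $\mathsf X_t$ generated by $-A_0$ until its exit time $\tau$. The process $u(\mathsf X_{t\wedge\tau})$ is a martingale with quadratic variation $2\int_0^{t\wedge\tau}|\nabla u(\mathsf X_s)|^2ds$. Lebesgue measure is subinvariant for the killed process, so

$$\int_U\mathbb E_x\big[|u(\mathsf X_t)-u(x)|^2;\ t<\tau\big]\,dx\le2t.$$

Integrating against $e^{-\mu t}dt$ proves Equation 21. For the general case, approximate the coefficient uniformly and the boundary data in $H^1$. The solutions converge in $H^1\subset L^4$, and the resolvents converge on $L^2$, so the inequality passes to the limit.

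Every bounded $f$ is the divergence of the gradient $g$ of its Newtonian potential, with $[g]_{C^{0,1/2}}\le C\|f\|_\infty$. Let $\epsilon\le1$, set $\mu=\epsilon\bar s$, and work on the event $\{\mathsf E\le\epsilon\}$. The homogenization input and the resolvent identity give

$$\operatorname*{ess\,sup}_x\int_U|\bar s\,\mathsf G_\mu(x,y)-\mathsf G_\Delta(x,y)|\,dy\le C\epsilon.$$

Fix $m\ge2$, and let $U'$ consist of the points at distance at least $2^{-m-1}$ from $\partial U$. On $U'\times U'$ we have $\mathsf G_\Delta\ge2c_m>0$. Choose $\epsilon=\epsilon_m$ small. Then, for almost every $x\in U'$, the inequality $\bar s\,\mathsf G_\mu(x,y)\ge c_m$ holds for three quarters of the points $y\in U'$. Any two such sets share half of $U'$. Comparing $u(x)$ with $u(x')$ through their common points and using Equation 21 yields

$$\inf_a\|u-a\|_{L^2(U')}^2\le C_m/(1+P).\tag{22}$$

**A moment bound.** Let $V$ be the union of the level-$m$ squares touching $\partial U$, so that $|V|\le4\cdot2^{-m}$. For a union $V'$ of squares, put $Z_l(V')=\sum_Q|Q|/\sigma(Q)$, summed over the level-$l$ squares in $V'$.

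Take a cutoff $0\le\eta\le1$ supported in $U'$, equal to one outside $V$, with $|\nabla\eta|\le C2^m$. On $\{\mathsf E\le\epsilon_m\}$, integration by parts and Equation 22 bound $|\int\eta\nabla u|^2$ by $C_m/(1+P)$. Expanding $1-\eta$ in dyadic martingale differences gives

$$\Big|\int(1-\eta)\nabla u\Big|\le C\sum_{l\ge m}2^{m-l}\int_V|E_l\nabla u|\le C\sum_{l\ge m}2^{m-l}Z_l(V)^{1/2}.$$

On the complementary event we use Equation 3. Therefore

$$\frac1{\sigma(U)}\le\frac{C_m}{1+P}+C\sum_{l\ge m}2^{m-l}Z_l(V)+\mathbf 1_{\{\mathsf E>\epsilon_m\}}Z_m(U).\tag{23}$$

Let $z$ be the supremum of $(1+P')(\mathbb E\,\sigma(U)^{-2})^{1/2}$ over amplitudes $P'\le P$. It is finite because $\sigma\ge1$. A level-$l$ square has the law of $U$ at amplitude $2^{-\gamma l}P$, so its value of $1/\sigma$ has root mean square at most $2^{l/4}z/(1+P)$.

Let $p$ bound $\mathbb P(\mathsf E>\epsilon_m)$ at all amplitudes. Take root mean squares in Equation 23, splitting $Z_m(U)$ into its mean and its fluctuation and using Equation 20. Doing this at every amplitude up to $P$ gives

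$$z\le C_m+\big(C2^{-m/2}+2^{m/4}\sqrt p\big)z.$$

Choose an absolute $m$ with $C2^{-m/2}\le1/4$. Then choose $\gamma_0$ so small that Markov's inequality gives $2^{m/4}\sqrt p\le1/4$. It follows that $z\le z_0$ for an absolute constant $z_0\ge1$.

**All squares at once.** Put $Y(Q)=(1+P(\operatorname{side}Q)^\gamma)/\sigma(Q)$. Then $\mathbb EY(Q)\le z_0$. Also $Y(Q)\le2$ at all levels $l\ge l_*:=\lceil\gamma^{-1}\log_2P\rceil$.

Choose a new $m$ with $2^m\asymp l_*$, and set $H=3z_02^{m/4}$. For a square $Q$, apply Equation 20 to the variables $\min\{Y(Q'),H\}/(\rho_mH)$, where $Q'$ runs over its $4^m$ descendants $m$ levels below. Since $e^x\le1+2x$ on $[0,1]$,

$$\mathbb P\Big(\operatorname{average}_{Q'}\min\{Y(Q'),H\}>3z_0\Big)\le\exp\Big(-\frac{z_04^m}{\rho_mH}\Big)\le\exp(-c\,l_*^{5/4}).$$

There are at most $4^{l_*}$ squares of level less than $l_*$. With probability tending to one, none of these events occurs. Equation 3 gives $Y(Q)\le2^{m/4}\operatorname{average}Y(Q')$. Induction from fine to coarse levels then yields $Y(Q)\le H\le C_\gamma(\log P)^{1/4}$ for all $Q$.

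The same holds for $-B$. This covers all dyadic squares of side at most $1/2$ in the reflected flow, and Equation 3 covers the unit square.

Finally, the standard modulus of continuity of $B$ gives, with probability tending to one,

$$|B(x)-B(y)|\le(\log P)^{1/4}r^\gamma\sqrt{\log(4/r)},\qquad r=|x-y|,\quad x,y\in U.$$

Separating the cases $Pr^\gamma\ge1$ and $Pr^\gamma<1$ gives the stated bound on $K$. Combining it with the bound on $Y$ gives $\Theta\le C_\gamma\log P$. □

### A.6 Proof of Theorem 3.3

*Proof.* The upper bounds, and the admissibility of $h\le P^{-2/\gamma}$, follow from Theorems 2.1, 3.1 and 3.2.

**The spectrum under FPS.** In vertical mode $j$, the preconditioned matrix is $I+S_j$, where

$$S_j=(4\pi^2j^2-\Delta)^{-1/2}\,\Pi S\Pi\,(4\pi^2j^2-\Delta)^{-1/2}$$

is real and skew, and $\Delta$ is planar. With $\beta_j=\|S_j\|$, the numbers $1\pm i\beta_j$ are eigenvalues. Comparing the diagonal factors shows that $\beta_j$ is nonincreasing for $j\ge0$ and that $\beta_j\le(1+1/j)^2\beta_{j+1}$ for $j\ge1$. Together with Equation 8, this gives

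$$0\le\beta_j-\beta_{j+1}\le2\beta_j/j,\qquad\beta_j\le C(K(1/j)-1).\tag{24}$$

Let $j_0=\lceil P\log P\rceil$. We claim that $\beta:=\beta_{j_0}\ge P^{1-2\gamma}$. By Equations 4 and 10, removing $\Pi$ changes this norm by at most one.

- For Cascade2D, take a power $t$ of $\lambda$ in $[j_0,\lambda j_0]$. The matrix entry between the modes $(t,0)$ and $(0,t)$ has magnitude at least $Pt^{-\gamma}/8$.
- For Gauss2D, fix smooth $f,g$ supported in the unit square with $\mathsf J\nabla f\cdot\nabla g\not\equiv0$, and shrink them by the factor $j_0$. Testing with them bounds the norm below by $c_\gamma Pj_0^{-\gamma}|\zeta|$, where $\zeta$ is standard normal.

The claim follows for large $P$, with probability tending to one in the second case.

In both families $\mathrm{Pe}=o(j_0)$, so the gaps in Equation 24 are at most one for $j\ge j_0$. Equation 4 gives $\beta_{\lfloor1/h\rfloor}\le1$, and hence $j_0\le1/h$. Every point of $[-\beta,\beta]$ is therefore within distance one of some $y\in[-\beta,\beta]$ for which $1+iy$ is an eigenvalue.

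In the plane, $\|I+S_0\|\ge\beta$. For a retained mode with $|\xi|\ge1/(2h)$, Equations 4 and 8 give $\|(I+S_0)e_\xi\|\le2$. This proves the condition-number bound.

**Residual polynomials.** Suppose that $m$ GMRES iterations halve every real residual. The matrix is normal, so a squared residual norm is linear in the spectral weights of the source and convex in the residual polynomial. The minimax theorem gives a single real polynomial $p$ of degree at most $m$, with $p(0)=1$ and $|p|\le1/2$ on the spectrum (cf. Greenbaum & Gurvits, 1994). Define

$$F(y)=p(1+iy)(1-y^2/\beta^2)^m,\qquad F_*=\max_{[-\beta,\beta]}|F|.$$

On $[-\beta/2,\beta/2]$ we have $|p(1+iy)|\le(4/3)^mF_*$. Bernstein's growth bound for polynomials then gives $|p(1+iy)|\le(16/3)^mF_*$ on $[-\beta,\beta]$. For $11\beta/12\le|y|\le\beta$, it follows that $|F(y)|\le(8/9)^mF_*$. The maximum is thus attained in $|y|\le11\beta/12$.

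Within distance one of that point, Bernstein's derivative inequality gives $|F'|\le CmF_*/\beta$. That neighborhood also contains a point where $|F|\le1/2$. Hence

$$F_*\le\tfrac12+CmF_*/\beta.$$

The growth bound at the complex point $y=i$ gives $1\le|F(i)|\le e^{3m/\beta}F_*$. These two inequalities are incompatible when $m/\beta$ is below an absolute constant. Therefore $m\ge c\beta\ge cP^{1-2\gamma}$. □
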